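\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\diag}{diag}

\newtheorem{defi}{Definition}[section]
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{kor}[defi]{Corollary}
\newtheorem{rem}[defi]{Remark}
\newtheorem{ex}[defi]{Example}

\begin{document}

\title{White noise rates for symmetric autoregressive and Langevin equations driven by full rank Gaussian noise of known spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every $n$-dimensional stationary sequence solves an AR$(1)$ equation with a positive definite parameter matrix and a coloured noise. We assume that the noise has full rank and a known spectral measure, and that it is Gaussian or a subgaussian linear process. We show that suitably weighted Riccati equations recover the matrix from $T$ observations with operator norm error of order $\sqrt{n/T}$. No mixing, ergodicity, or boundedness of the spectrum is needed. The spectrum enters the bound only through a factor of at most $(1+\log\kappa)^{3/2}$, where $\kappa$ is an averaged condition number. Away from unit roots, a semidefinite program attains the same bound. We also prove that the logarithmic price is unavoidable: for $n^C\le\kappa\le e^n$, the worst-case sample size needed for a small fixed accuracy is of order $n\log\kappa$, up to a factor $\log^2 n$. The upper bound extends to Langevin equations driven by full rank Gaussian noise with stationary increments, when the eigenvalues of the positive definite drift matrix lie in a fixed compact interval.
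\end{abstract}

\section{Introduction}

Stationary data are often both high-dimensional and strongly dependent in time. A model in which the two features can be studied together was given by Voutilainen \cite{V}, following the univariate work \cite{VVI}. For any positive definite $H$, every $n$-dimensional stationary sequence $X$ satisfies
\begin{equation}\label{ar}
X_t-\Phi X_{t-1}=Z_t,\qquad \Phi=e^{-H},\quad t\in\mathbb Z,
\end{equation}
with a stationary noise $Z$. In continuous time, the corresponding characterization \cite{VVITT} is the Langevin equation
\begin{equation}\label{langevin}
dX_t=-HX_t\,dt+dG_t,\qquad t\in\mathbb R,
\end{equation}
where $G$ has stationary increments. Since $H$ is arbitrary, it becomes a statistical parameter only when something is known about the noise. In \cite{V,VVITT}, second moments of the noise are assumed known, and the parameter is estimated from an algebraic Riccati equation whose coefficients are built from estimated autocovariances. Two of the coefficients have to be positive definite, and the estimator converges as fast as the autocovariances do. For fractional Brownian noise, the rate $\sqrt T$ is obtained in \cite{VVITT} when all Hurst indices are below $3/4$. The effects of the dimension and of the conditioning of the noise are not quantified.

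Likelihood methods suggest that the memory of the noise should not slow down estimation. The rate $\sqrt T$ holds for scalar autoregressions started at zero and driven by a regular Gaussian noise \cite{BCK}, and for scalar fractional and mixed fractional Ornstein--Uhlenbeck processes \cite{KL,CK}. A vector model with long memory is treated in fixed dimension in \cite{SB}. Bounds that are explicit in the dimension are available for noise without serial correlation, see e.g.\ \cite{SMTJR,ZC,ZT}, and recently for fractional noise with a given Hurst index \cite{fOU}. For other high-dimensional problems under long memory we mention \cite{BDP}. We are not aware of an earlier dimension-explicit bound for \eqref{ar} or \eqref{langevin} that allows a general matrix-valued spectrum. The difficulty is that different directions may have very different spectra. No scalar filter then whitens the noise, and a matrix filter does not commute with the unknown parameter.

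In this paper we obtain such a bound for positive definite parameters and every full rank Gaussian noise of known spectrum. In discrete time, subgaussian linear noise is also covered. Let $\kappa$ be the arithmetic mean of the largest eigenvalue of the noise spectrum divided by the geometric mean of the smallest one. For Gaussian noise, our estimator satisfies
\[
\e\Vert\hat\Phi_T-\Phi\Vert\le C(1+\log\kappa)^{3/2}\sqrt{n/T}
\]
with an absolute constant $C$, for all $n$, $T$ and $H>0$. For each fixed $\kappa$ this is the minimax rate, and it is the same as under white noise. We also construct MA$(1)$ noises which show that, for $n^C\le\kappa\le e^n$, no estimator is accurate before $T$ is of order $n\log\kappa$. Our upper bound matches this threshold up to a factor $\log^2n$. The symmetry of the parameter, which is built into the model of \cite{V}, is essential. Without it, the required sample size can grow linearly in $\kappa$.

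The upper bound has two main ingredients. The first is a weighting of time under which a sample covariance matrix concentrates in relative error. The weight comes from a regularized form of the operator scaling iteration of Gurvits \cite{Gu}, which is related to the normalizations of Tyler \cite{Ty} and Forster \cite{Fo}. Operator scaling was used in \cite{FORW} to obtain bounds free of condition numbers for Kronecker covariances. Our concentration proof relies on an inequality of Bandeira, Boedihardjo and van Handel \cite{BBvH}. The second ingredient is deterministic. Once of the order of $1+\log\kappa$ lags are used, two matrices that solve the Riccati equations to relative accuracy $\epsilon$ are within $C\epsilon$ of each other.

Subsection \ref{sec:disc} contains the estimators and the upper and lower bounds in discrete time, and Subsection \ref{sec:cont} treats continuous time. All proofs are collected in Section \ref{sec:proofs}.

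\section{Main results}

All processes are real, centred and square integrable. Inequalities between matrices refer to the positive semidefinite order of symmetric or Hermitian matrices. The Euclidean and operator norms are denoted by $\Vert\cdot\Vert$, and the Hilbert--Schmidt norm by $\Vert\cdot\Vert_\HS$. For a random vector or matrix $U$ we write $\Vert U\Vert_p=(\e\Vert U\Vert^p)^{1/p}$. On $\TT=\mathbb R/2\pi\mathbb Z$, the symbol $dx$ stands for Lebesgue measure of total mass one. The positive constants $c$ and $C$ may change from line to line.

\subsection{Discrete time}\label{sec:disc}

We observe $X_0,\dots,X_T$ from the stationary solution of \eqref{ar}. The spectral measure $\mu$ of the noise, defined by $\e Z_tZ_0^\top=\int_\TT e^{itx}\mu(dx)$, is assumed known. Let $f$ be the density of its absolutely continuous part, and let $|\mu|$ be the smallest scalar measure with $\mu\le|\mu|I$.

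\begin{defi}
The condition number of the noise is
\[
\kappa(\mu)=|\mu|(\TT)\exp\Big(-\int_\TT\log\lambda_{\min}(f(x))\,dx\Big)\ge 1 .
\]
We say that the noise has full rank if $\kappa(\mu)<\infty$.
\end{defi}

\begin{rem}
Since $\lambda_{\min}(f)^n\le\det f\le\lambda_{\min}(f)\Vert f\Vert^{n-1}$, full rank means that $\int\log\det f>-\infty$. By \cite{WM}, this holds exactly when the one-step linear prediction error of $Z$, or equivalently of $X$, has a nonsingular covariance. Zeros and poles of $f$ are allowed, and so is an arbitrary singular part of $\mu$.
\end{rem}

\begin{defi}
The noise is linear if the components of all $Z_t$ lie in the closed linear span in $L^2$ of independent centred variables $\xi_1,\xi_2,\dots$ of unit variance. It is $\alpha$-subgaussian if, in addition, $\p(|\xi_i|\ge s)\le2e^{-s^2/(2\alpha^2)}$ for all $i$ and $s>0$.
\end{defi}

Every Gaussian noise is linear and $1$-subgaussian. We fix a finite $\kappa\ge\kappa(\mu)$ and set $\Lambda=1+\log\kappa$. After dividing the data by a known scalar, we may and do assume that $|\mu|(\TT)=1$.

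Let $m\ge2\Lambda$ be an integer, the number of lags, and put
\[
N=nm,\qquad L=T-m+1.
\]
Suppose that $T\ge2N$, so that $L\ge T/2\ge N$. For a symmetric matrix $\Psi$, let $Y(\Psi)$ be the $N\times L$ matrix whose column $t\in\{m,\dots,T\}$ is obtained by stacking the residuals $X_{t-j}-\Psi X_{t-j-1}$, $0\le j<m$. The matrix $Y=Y(\Phi)$ consists of values of the noise. Hence the maps
\[
\cT(W)=\e\, YWY^\top,\qquad\cT^*(Q)=\e\, Y^\top QY
\]
are known, and so is the $L\times L$ matrix $S=I+\big(\int e^{i(s-t)x}|\mu|(dx)\big)_{s,t}$.

\begin{defi}\label{defi:window}
Let $\tau=\Lambda L/(mN)$ and
\[
W_0=S^{-1},\qquad W_{k+1}=\big(S+\tau\,\cT^*(\cT(W_k)^{-1})\big)^{-1}.
\]
The weight $W$ is the first $W_k$ that satisfies $W_k\le2W_{k+1}$. We set
\[
F=\cT(W),\qquad A(\Psi)=F^{-1/2}\,Y(\Psi)\,W^{1/2}.
\]
\end{defi}

The iteration does not use the data, and it stops after at most $11\Lambda L$ steps by Lemma \ref{lemma:window}. Write $\boldsymbol\Psi=I_m\otimes\Psi$ and $Y(\Psi)=X_+-\boldsymbol\Psi X_-$. The moment condition $A(\Psi)A(\Psi)^\top=I$ is then the Riccati equation
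\[
\hat B^\top\boldsymbol\Psi+\boldsymbol\Psi\hat B-\boldsymbol\Psi\hat C\boldsymbol\Psi+\hat D=0,
\]
where $\hat B=X_-WX_+^\top$, $\hat C=X_-WX_-^\top$ and $\hat D=F-X_+WX_+^\top$. Its blocks are weighted sample versions of the quadratic equations of \cite{V} at lags below $m$. The system is overdetermined, and we solve it approximately. For an $N\times L$ matrix $A$ with singular values $s_1,\dots,s_N$, let $\dev(A)=\max_i|s_i-1|$.

\begin{defi}\label{defi:est}
Among the matrices $0\le\Psi\le I$, let $\hat\Phi_T$ be a measurable minimizer of $\dev(A(\Psi))$, and let $\tilde\Phi_T$ be a measurable minimizer of $\Vert A(\Psi)\Vert$. If $T<2N$, both estimators are set to zero.
\end{defi}

Since $A(\Psi)$ is affine in $\Psi$, the estimator $\tilde\Phi_T$ solves a semidefinite program. It is unchanged when the data are rescaled, so it needs $\mu$ only up to a scalar factor. Our bounds are stated in terms of
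\[
\varepsilon_T=\min\{\Lambda,\log(en\Lambda)\}\sqrt{\frac{n\Lambda}{T}} .
\]

\begin{theorem}\label{theorem:upper}
Let the noise be linear with $\kappa(\mu)\le\kappa<\infty$. In each of the following cases there are constants $c_0\ge2$ and $C$ such that, with $m=\lceil c_0\Lambda\rceil$, the stated bound holds for all $n,T\ge1$ and $p\ge2$.
\begin{itemize}
\item[(1)] If the noise is $\alpha$-subgaussian, then for every $H>0$,
\[
\Vert\hat\Phi_T-\Phi\Vert_p\le C\sqrt p\,\varepsilon_T .
\]
The constants depend only on $\alpha$.
\item[(2)] If the noise is $\alpha$-subgaussian and $\Vert\Phi\Vert\le\rho<1$, then
\[
\Vert\tilde\Phi_T-\Phi\Vert_p\le C\sqrt p\,\varepsilon_T .
\]
The constants depend only on $\alpha$ and $\rho$.
\item[(3)] If only $\sup_i\e\xi_i^4\le\alpha$ is assumed, then $\Vert\hat\Phi_T-\Phi\Vert_2\le Cn\Lambda/\sqrt T$ for every $H>0$. The constants depend only on $\alpha$.
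\end{itemize}
\end{theorem}

To discuss optimality, consider Gaussian noise and set
\[
\mathcal R(n,T,\kappa)=\sup_{\mu:\,\kappa(\mu)\le\kappa}\ \inf_{\hat\Phi}\ \sup_{0<\Phi\le I/2}\e\Vert\hat\Phi-\Phi\Vert .
\]
The infimum runs over all estimators based on $X_0,\dots,X_T$, and they may depend on $\mu$.

\begin{theorem}\label{theorem:lower}
There are absolute constants $c,C>0$ with the following properties.
\begin{itemize}
\item[(1)] $\mathcal R(n,T,\kappa)\ge c\min\{1,\sqrt{n/T}\}$ for all $n,T,\kappa\ge1$.
\item[(2)] If $\kappa\ge n^C$ and $1\le T\le cn\min\{n,\log\kappa\}$, then $\mathcal R(n,T,\kappa)\ge c$. This remains true when the supremum is restricted to MA$(1)$ noises.
\end{itemize}
\end{theorem}

The two theorems together give the following.

\begin{kor}
For fixed $\kappa$, the risk $\mathcal R(n,T,\kappa)$ is of exact order $\min\{1,\sqrt{n/T}\}$. For $n\ge2$, $n^C\le\kappa\le e^n$ and a sufficiently small fixed $\epsilon>0$, the least $T$ with $\mathcal R(n,T,\kappa)\le\epsilon$ lies between $cn\log\kappa$ and $C_\epsilon\, n\log\kappa\,\log^2n$.
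\end{kor}

\begin{ex}
Let $Z=\Sigma^{1/2}U$, where $\Sigma>0$ and the components of $U$ are independent standard fractional Gaussian noises with Hurst indices in $[\eta,1-\eta]$. On $[-\pi,\pi]$ their densities lie between $c_\eta|x|^{1-2\eta}$ and $C_\eta|x|^{2\eta-1}$. Thus $\kappa(\mu)\le C_\eta\Vert\Sigma\Vert\Vert\Sigma^{-1}\Vert$ in every dimension. Adding an independent Gaussian noise with spectral measure $\mu'$ multiplies the condition number by at most $1+|\mu'|(\TT)/|\mu|(\TT)$. In particular, random sinusoids may be added, although the sample autocovariances are then inconsistent.
\end{ex}

\begin{rem}
Symmetry cannot be dropped. Let $n=2$ and let the noise be Gaussian and white with covariance $\diag(\kappa,1)$, so that $\kappa(\mu)=\kappa$. The parameters $I/4$ and $(I+e_1e_2^\top)/4$ give laws with Kullback--Leibler divergence $O(T/\kappa)$. Hence of the order of $\kappa$ observations are needed to tell them apart.
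\end{rem}

\begin{rem}
We use the whole spectral measure of the noise, whereas the estimator of \cite{V} uses a single covariance matrix. Our constants are large and have not been optimized, and we do not derive a limiting distribution. The exact joint dependence of $\mathcal R$ on $n$, $T$ and $\kappa$ remains open.
\end{rem}

\subsection{Continuous time}\label{sec:cont}

Let $G$ be a Gaussian process with continuous paths, stationary increments and $G_0=0$. Then $G$ and the stationary solution of \eqref{langevin} have the representations
\begin{equation}\label{spectral}
G_t=\int_{\mathbb R}\frac{e^{itx}-1}{ix}\,\zeta(dx),\qquad X_t=\int_{\mathbb R}e^{itx}(ixI+H)^{-1}\zeta(dx),
\end{equation}
where $\zeta$ is an orthogonal random measure whose covariance measure $\nu$ satisfies $\int(1+x^2)^{-1}\tr\nu(dx)<\infty$. We assume that $\nu$ is known and that $X$ is observed on $[0,T]$.

Let $\mu$ be the image of $(1+x^2)^{-1}\nu(dx)$ under $x\mapsto2\arctan x$. If $f_\nu$ is the Lebesgue density of the absolutely continuous part of $\nu$, then
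\[
\kappa(\mu)=\int_{\mathbb R}\frac{|\nu|(dx)}{\pi(1+x^2)}\ \exp\Big(-\int_{\mathbb R}\frac{\log\lambda_{\min}(f_\nu(x))}{\pi(1+x^2)}\,dx\Big).
\]
Full rank again means that this number is finite, and we again normalize $|\mu|(\TT)=1$. The substitution is the classical one from prediction theory \cite[Chapter XII]{Do}. We use a truncated version of the associated Laguerre filters.

\begin{defi}
Let $\beta\ge1$ and $T'=\lfloor T/8\rfloor$. Let $\mathcal L$ be the signed measure $2e^{-s}ds-\delta_0$ on $[0,\infty)$, and set
\[
\check X_t=\int_{[0,T]}X_{T-s}\,\mathcal L^{*(T'-t)}(ds),\qquad t=0,\dots,T'.
\]
Define $\check A(\Psi)$ as $A(\Psi)$ in Definition \ref{defi:window}, with horizon $T'$, spectral measure $\mu$ and residuals
\[
\tfrac12(\check X_t-\check X_{t-1})+\tfrac12\Psi(\check X_t+\check X_{t-1}).
\]
The estimator $\hat H_T$ is a measurable minimizer of $\dev(\check A(\Psi))$ over $\beta^{-1}I\le\Psi\le\beta I$. If $T'<2N$, we set $\hat H_T=I$.
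\end{defi}

\begin{theorem}\label{theorem:cont}
Let $G$ be Gaussian as above with $\kappa(\mu)\le\kappa<\infty$, and let $\beta^{-1}I\le H\le\beta I$. There are $c_0\ge2$ and $C$, depending only on $\beta$, such that with $m=\lceil c_0\Lambda\rceil$,
\[
\Vert\hat H_T-H\Vert_p\le C\sqrt p\,\varepsilon_T
\]
for all $n\ge1$, $T>0$ and $p\ge2$.
\end{theorem}

\begin{ex}
Let the components of $G$ be independent standard fractional Brownian motions with Hurst indices $h_j\in[\eta,1-\eta]$. Their densities are $c(h_j)|x|^{1-2h_j}$, so $\kappa(\mu)\le C_\eta$. Therefore $\e\Vert\hat H_T-H\Vert\le C_{\beta,\eta}\sqrt{n/T}$. The indices may differ from each other and may exceed $3/4$.
\end{ex}

\section{Proofs}\label{sec:proofs}

Let $\cP_m$ be the space of polynomials $q(w)=\sum_{j<m}q_jw^j$ with coefficients in $\mathbb R^n$. We identify $q$ with its stacked coefficient vector in $\mathbb R^N$, and we write
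\[
|q|_W=(q^\top Fq/L)^{1/2}.
\]

\subsection{Discrete time}

We begin with the properties of the weight.

\begin{lemma}\label{lemma:window}
The iteration in Definition \ref{defi:window} is well defined and stops after at most $11\Lambda L$ steps. Its output satisfies
\begin{equation}\label{window1}
W\le S^{-1}\le I,\qquad F\ge e^{-6m}L\,I,\qquad W^{1/2}\cT^*(F^{-1})W^{1/2}\le\frac2\tau I .
\end{equation}
Moreover, for $q\in\cP_m$ and $-1<a<1$,
\begin{equation}\label{window2}
e^{-9\Lambda/(1-|a|)}\Vert q(a)\Vert\le|q|_W\le\max_{|w|=1}\Vert q(w)\Vert .
\end{equation}
\end{lemma}

\begin{proof}
For a real $L\times L$ matrix $V>0$, put $d(V)=(\det V)^{1/L}$ and $\omega_V(x)=\sum_{s,t}V_{st}e^{i(s-t)x}>0$. Then
\begin{equation}\label{form}
q^\top\cT(V)q=\int\omega_V(x)\,q(e^{ix})^*\mu(dx)\,q(e^{ix}),\qquad\int\omega_V\,d|\mu|\le\tr(VS).
\end{equation}
Let $\Sigma$ be the $L\times L$ Toeplitz matrix with symbol $1/\omega_V$. Its determinant is a product of finite prediction error variances, so Szeg\H o's formula gives $d(\Sigma)\ge\exp(-\int\log\omega_V)$. By the arithmetic-geometric mean inequality, $1=\tr(V\Sigma)\ge L\,d(V)d(\Sigma)$. Hence $h_V=\omega_V\lambda_{\min}(f)/L$ satisfies
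\begin{equation}\label{logh}
\int\log h_V\,dx\ge\log d(V)-\log\kappa .
\end{equation}
The $j$th coefficient of a scalar polynomial of degree below $m$ is at most $\binom{m-1}{j}$ times its Mahler measure. Applying this to $u^\top q$ for unit vectors $u$, we get $\Vert q\Vert\le\sum_j\Vert q_j\Vert\le2^m\exp\int\log\Vert q(e^{ix})\Vert dx$. Jensen's inequality in \eqref{form} now yields
\begin{equation}\label{Tlower}
\cT(V)\ge4^{-m}\kappa^{-1}L\,d(V)\,I .
\end{equation}
In particular, the iteration is well defined.

The map $W_k\mapsto W_{k+1}$ preserves order and $W_1\le W_0$, so the sequence is decreasing. Consider
\[
J(V)=\log\det V-\tr(SV)-\tau\log\det\cT(V).
\]
Replacing the concave function $\log\det\cT(V)$ by its tangent at $W_k$ shows that $J(V)\ge\log\det V-\tr(W_{k+1}^{-1}V)+\text{const}$, with equality at $V=W_k$. The right side is maximal at $W_{k+1}$. Thus $J(W_k)\ge J(W_0)$ for all $k$.

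Put $\theta=\tau N/L=\Lambda/m\le1/2$. We have $d(W_0)\ge1/2$ because $\tr S=2L$, and the diagonal entries of $\cT(W_0)$ are at most $L$ by \eqref{form}. Hence $J(W_0)\ge-L\log(2e)-\theta L\log L$. On the other hand, \eqref{Tlower} gives
\[
J(W_k)\le(1-\theta)L\log d(W_k)+\theta L\log(4^m\kappa)-\theta L\log L.
\]
Therefore $(1-\theta)\log d(W_k)\ge-\log(2e)-\Lambda\log4-(\Lambda-1)/2\ge-\frac72\Lambda$, and so
\begin{equation}\label{dW}
d(W_k)\ge e^{-7\Lambda}.
\end{equation}
Every step at which the iteration does not stop at least halves the determinant, and $\det W_0\le1$. This bounds the number of steps. The first two claims of \eqref{window1} follow from monotonicity, \eqref{Tlower}, \eqref{dW} and $m\ge2\Lambda$. The third follows from $\tau\cT^*(F^{-1})\le W_{k+1}^{-1}\le2W^{-1}$.

The upper bound in \eqref{window2} follows from \eqref{form} and $\tr(WS)\le L$. For the same reason $h=h_W$ has integral at most one, so \eqref{logh} and \eqref{dW} give $\int(\log h-h)\ge-8\Lambda$. The Poisson kernel $\pi_a$ at $a$ is bounded by $K=2/(1-|a|)$. Since $\log h-h<0$, we obtain $\int\pi_a\log h\ge K\int(\log h-h)\ge-8\Lambda K$. By Jensen's inequality and subharmonicity of $\log\Vert q(\cdot)\Vert$,
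\[
K|q|_W^2\ge\int\pi_a\,h\,\Vert q(e^{ix})\Vert^2dx\ge e^{-8\Lambda K}\Vert q(a)\Vert^2 .
\]
It remains to use $K\le e^{\Lambda K}$.
\end{proof}

For concentration we use the following consequence of \cite[Corollary 2.2 and Lemma 2.5]{BBvH}. Let $U$ be a centred Gaussian $N\times N$ matrix, and put
\[
\sigma(U)^2=\max\{\Vert\e UU^\top\Vert,\Vert\e U^\top U\Vert\},\qquad v(U)^2=\sup_{\Vert V\Vert_\HS=1}\e(\tr V^\top U)^2 .
\]
With $\ell=\log(eN)$ and $p\ge2$,
\begin{equation}\label{bbvh}
\Vert U\Vert_p\le C\big(\sigma(U)+\sqrt{v(U)\sigma(U)}\,\ell^{3/4}+\sqrt p\,v(U)\big).
\end{equation}
We use the notation $v(\cdot)$ for rectangular and non-Gaussian matrices as well. Stationarity enters the next lemma through the hypothesis \eqref{sep}. In quantum information this structure is called separability, and the inequality $v\le\eta$ below is an instance of the reduction criterion \cite{HH}.

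\begin{lemma}\label{lemma:conc}
Let $A=\sum_i\xi_iA_i$ be an $N\times L$ random matrix, where the $A_i$ are deterministic and the $\xi_i$ are independent, centred, of unit variance and $\alpha$-subgaussian. Assume that its columns satisfy
\begin{equation}\label{sep}
\e\,A_{\cdot s}A_{\cdot t}^\top=\int b_s\overline{b_t}\,dM,
\end{equation}
where $M$ is a positive semidefinite matrix measure of total mass $I$, and $b$ is a measurable function with values in the unit sphere of $\mathbb C^L$. Let $\e A^\top A\le\eta^2I$ and $v=v(A)$. Then $v\le\eta$ and, for $p\ge2$,
\[
\Vert AA^\top-I\Vert_p\le C_\alpha(\sqrt p\,\eta_*+p\eta_*^2),\qquad\text{where }\eta_*=\eta+\sqrt{v\eta}\,\ell .
\]
\end{lemma}

\begin{proof}
By \eqref{sep}, $\e AA^\top=I$ and
\[
\e(\tr V^\top A)^2=\int(Vb)^\top dM\,\overline{Vb}\le\int\Vert Vb\Vert^2\,d\tr M=\tr(V\,\e[A^\top A]\,V^\top).
\]
This gives $v\le\eta$.

Let $\Gamma=\sum g_iA_i$ and $\Gamma'=\sum g_i'A_i$, with independent standard Gaussian $g_i,g_i'$, and put $z=\Vert\Gamma'\Gamma^\top\Vert_p$. We first recall the standard argument for
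\begin{equation}\label{compare}
\Vert AA^\top-I\Vert_p\le C_\alpha z .
\end{equation}
We have $AA^\top-I=\sum a_{ij}(\xi_i\xi_j-\delta_{ij})$ with $a_{ij}=(A_iA_j^\top+A_jA_i^\top)/2$. It suffices to compare finite partial sums and pass to the limit. In the off-diagonal part, decoupling \cite[Theorem 15]{ALM}, symmetrization and the contraction principle \cite[Lemmas 6.3 and 4.6]{LT} replace $\xi_i\xi_j$ by $g_ig_j'$ at the cost of a constant. In the diagonal part, symmetrization and contraction replace $\xi_i^2-1$ by $g_ig_i'$, since $|g_ig_i'|$ has an exponential lower bound on its tail. Finally, the diagonal part of $\sum a_{ij}g_ig_j'$ is the average of this sum over sign changes of the pairs $(g_i,g_i')$. Hence both parts have $L^p$ norm at most $2z$. This proves \eqref{compare}, which applies also to $\Gamma$ in place of $A$.

Conditionally on $\Gamma$, the matrix $U=\Gamma'\Gamma^\top$ is Gaussian. Its conditional parameters satisfy
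\[
v(U)\le v\Vert\Gamma\Vert,\qquad\e[U^\top U\mid\Gamma]\le\eta^2\Vert\Gamma\Vert^2I,\qquad\e[UU^\top\mid\Gamma]=Q:=\int\Vert\Gamma b\Vert^2dM .
\]
For a unit vector $u$, the measure $u^\top Mu$ is a probability measure dominated by $\tr M$. Thus Jensen's inequality gives $\Vert Q\Vert^k\le\int\Vert\Gamma b\Vert^{2k}d\tr M$ for $k\ge1$. By Gaussian concentration, $\Vert\Gamma b\Vert_{2k}\le\eta+Cv\sqrt k$ for each unit vector $b$. The mass of $\tr M$ is $N$, so the choice $k=p\ell$ gives $\Vert Q^{1/2}\Vert_p\le C(\eta+v\sqrt{p\ell})$.

Put $a=\Vert\Gamma\Vert_p\ge1$. We have shown that $\Vert\sigma(U)\Vert_p\le Ca(\eta+v\sqrt{p\ell})\le Ca\eta\sqrt{p\ell}$. We apply \eqref{bbvh} conditionally, and then the Cauchy--Schwarz inequality, to get
\[
z\le Ca\big(\eta+v\sqrt{p\ell}+p^{1/4}\sqrt{v\eta}\,\ell\big)\le Ca\sqrt p\,\eta_* .
\]
By \eqref{compare} for $\Gamma$, we also have $a^2\le1+Cz$. Solving for $z$ completes the proof.
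\end{proof}

If only $\sup_i\e\xi_i^4\le\alpha$, the variables $\xi_i\xi_j-\delta_{ij}$, $i\le j$, are still orthogonal with bounded variances. Hence every $A=\sum\xi_iA_i$ satisfies
\begin{equation}\label{fourth}
\e\Vert AA^\top-\e AA^\top\Vert_\HS^2\le C_\alpha\sum_{i,j}\Vert A_iA_j^\top\Vert_\HS^2=C_\alpha\tr\big((\e A^\top A)^2\big).
\end{equation}

\begin{lemma}\label{lemma:dev}
Let $m=\lceil c_0\Lambda\rceil$, $T\ge2N$ and $\Delta=\dev(A(\Phi))$. For $\alpha$-subgaussian noise, $\Vert\Delta\Vert_p\le C(\sqrt p\,\varepsilon_T+p\varepsilon_T^2)$. Under the fourth moment assumption, $\Vert\Delta\Vert_2\le Cn\Lambda/\sqrt T$. Here $C$ depends only on $\alpha$ and $c_0$.
\end{lemma}

\begin{proof}
Write $A=A(\Phi)$ and note that $\Delta\le\Vert AA^\top-I\Vert$. The columns of $Y$ come from a stationary process whose spectral measure $\tilde\mu$ satisfies $\tilde\mu\le m|\mu|I$. With $e_x=(e^{itx})_{t=m}^T$, the representation \eqref{sep} holds for
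\[
b(x)=\omega_W(x)^{-1/2}W^{1/2}e_x,\qquad dM=\omega_W\,F^{-1/2}\,d\tilde\mu\,F^{-1/2}.
\]
By \eqref{window1} we may take $\eta^2=2/\tau$, and then $N/L\le\eta^2\le Cn\Lambda/T$. Furthermore,
\[
\e(\tr V^\top A)^2\le m\Vert F^{-1}\Vert\int\Vert VW^{1/2}e_x\Vert^2|\mu|(dx)\le\frac{me^{6m}}L\Vert V\Vert_\HS^2 .
\]
Thus $(v/\eta)^2\le\min\{1,e^{7m}/N\}$. If $N\ge e^{14m}$, then $\ell\sqrt{v/\eta}\le\ell N^{-1/8}\le C$. Otherwise $\ell\le1+14m$. In both cases $\eta_*\le C\eta\min\{\ell,m\}\le C\varepsilon_T$, and Lemma \ref{lemma:conc} gives the first claim. The second follows from \eqref{fourth}, since $\tr((\e A^\top A)^2)\le\eta^2N$.
\end{proof}

We turn to the deterministic stability of the Riccati equations. Given $\beta\ge1$, let $y$ denote one of the two polynomials $(1\pm w)/2$, and set
\[
B=\lceil4\beta^2\rceil,\qquad m_1=\Big\lfloor\frac m{6B^2}\Big\rfloor,\qquad m_2=5B^2m_1,\qquad\phi=(By)^{m_1}(1-y)^{m_2}.
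\]
The degree of $\phi$ is at most $m$. On the unit circle we have $|y|^2+|1-y|^2=1$. Since $\max_{t\ge0}Bte^{-2B^2t^2}<e^{-1}$, it follows for $m_1\ge1$ that
\begin{equation}\label{phi}
|\phi|\le|1-y|\,e^{-m_1}\qquad\text{when }|w|=1 .
\end{equation}

\begin{lemma}\label{lemma:stab}
There is $c(\beta)$ such that the following holds for $m\ge c(\beta)\Lambda$. Let $\theta\in\{1,2\}$ and
\[
P=P_0+yP_1,\qquad\tilde P=P+(1-\theta y)E,
\]
where $P_0,P_1,E$ are real symmetric matrices with
\[
\beta^{-1}I\le P_0\le\beta I,\qquad\Vert P_1\Vert\le\beta,\qquad\lambda_{\max}(E)=\Vert E\Vert\le\beta.
\]
Assume that $\epsilon\ge0$ and that a seminorm $[\,\cdot\,]$ on $\cP_{m+1}$ satisfies
\begin{equation}\label{hyp}
[Pq]\ge(1-\epsilon)|q|_W,\qquad[\tilde Pq]\le(1+\epsilon)|q|_W,\qquad[\phi b]\le e^{-m_1/2}\Vert b\Vert
\end{equation}
for all $q\in\cP_m$ and $b\in\mathbb R^n$. Then $\Vert E\Vert\le32B\epsilon$.
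\end{lemma}

\begin{proof}
We iterate a truncation of $P^{-1}\tilde P$. By \eqref{hyp} the norms of the iterates grow slowly, while their values at a real point grow at a rate proportional to $\delta=\Vert E\Vert$. We may assume that $\delta>0$ and $\epsilon\le1/2$. By choosing $c(\beta)$ large, we may also assume that $m_1/\Lambda$ exceeds any given function of $B$.

For power series in $y$ with vector or matrix coefficients, we use the submultiplicative norm $\Vert\sum p_jy^j\Vert_*=\sum\Vert p_j\Vert B^{-j}$. Write
\[
P^{-1}\tilde P=I+\delta K,\qquad K=(1-\theta y)P^{-1}E/\delta.
\]
The Neumann series gives $\Vert P^{-1}\Vert_*\le4\beta/3$, so $\Vert K\Vert_*\le2\beta\le B$.

At the point $y_0=1/(320B^4)$ we have $0<P\le2\beta I$. Hence $Q=(1-\theta y_0)P(y_0)^{-1}\ge I/B$. The matrix $K(y_0)$ is similar to $Q^{1/2}EQ^{1/2}/\delta$, whose largest eigenvalue is at least $\lambda_{\min}(Q)$ because $\lambda_{\max}(E)=\delta$. Thus $K(y_0)$ has a real unit eigenvector $u$ with eigenvalue at least $1/B$.

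Let $\Pi$ delete the powers $y^j$ with $j\ge m_1$, and define
\[
p^{(j)}=\Pi(I+\delta K)^ju,\qquad q^{(j)}=(1-y)^{m_2}p^{(j)}\in\cP_m .
\]
Then $\Vert p^{(j)}\Vert_*\le e^{jB\delta}$ and $p^{(j+1)}=p^{(j)}+\delta\,\Pi Kp^{(j)}$. Consequently,
\[
\tilde Pp^{(j)}-Pp^{(j+1)}=\delta P\big(Kp^{(j)}-\Pi Kp^{(j)}\big).
\]
The left side is a polynomial of degree at most $m_1$, and the right side is divisible by $y^{m_1}$. Both are therefore equal to the term of order $m_1$ on the right. This gives
\begin{equation}\label{step}
\tilde Pq^{(j)}-Pq^{(j+1)}=\phi\,b_j,\qquad b_j\in\mathbb R^n,\quad\Vert b_j\Vert\le\delta B^2e^{jB\delta}.
\end{equation}

Let $k=\lfloor m_1/(4B\delta)\rfloor$ and $s=k\delta$. Since $\delta\le B$ and $m_1$ is large, $m_1/(8B)\le s\le m_1/(4B)$. For $j<k$, \eqref{hyp} and \eqref{step} yield
\[
|q^{(j+1)}|_W\le e^{4\epsilon}|q^{(j)}|_W+2\delta B^2e^{-m_1/4}.
\]
By \eqref{window2}, $|q^{(0)}|_W\le1$. Hence
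\begin{equation}\label{slow}
|q^{(k)}|_W\le e^{4k\epsilon}\big(1+2sB^2e^{-m_1/4}\big)\le2e^{4s\epsilon/\delta}.
\end{equation}

Next we evaluate at $y=y_0$. The terms deleted by $\Pi$ contribute at most $(By_0)^{m_1}e^{Bs}\le1/2$. Thus
\[
\Vert p^{(k)}(y_0)\Vert\ge(1+\delta/B)^k-\tfrac12\ge\tfrac12e^{s/(2B)},\qquad(1-y_0)^{m_2}\ge e^{-10B^2y_0m_1}\ge e^{-s/(4B)}.
\]
The point $y_0$ corresponds to a real value $w=a$ with $1-|a|=2y_0$. By \eqref{window2},
\[
|q^{(k)}|_W\ge\frac12\exp\Big(\frac s{4B}-\frac{9\Lambda}{2y_0}\Big)\ge2e^{s/(8B)},
\]
where the last step uses that $m_1/\Lambda$ is large. Comparison with \eqref{slow} gives $4\epsilon/\delta\ge1/(8B)$.
\end{proof}

The last condition in \eqref{hyp} will be checked with the next lemma.

\begin{lemma}\label{lemma:rem}
Let $(\Xi_t)$ be obtained from $Z$ by a real time-invariant filter whose $n\times n$ transfer function has norm at most $\beta e^{-m_1}$ on the unit circle, and let $\Xi=(\Xi_m,\dots,\Xi_T)$. If $m_1$ is large in terms of $\alpha$ and $\beta$, then the event
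\[
\Vert\Xi W^{1/2}\Vert\le e^{-m_1/2}\sqrt L
\]
fails with probability at most $e^{-L}$ for $\alpha$-subgaussian noise, and at most $C_\alpha n^2/L$ under the fourth moment assumption.
\end{lemma}

\begin{proof}
Put $U=\beta^{-1}e^{m_1}\Xi W^{1/2}$. For unit vectors $u$ and $u'$, the variance of $u^\top Uu'$ is at most $u'^\top W^{1/2}SW^{1/2}u'\le1$. In the first case this variable is $C\alpha$-subgaussian. Since $n\le L$, a union bound over $1/4$-nets of sizes $9^n$ and $9^L$ gives $\p(\Vert U\Vert>C_\alpha\sqrt L)\le e^{-L}$. In the second case we use $\e UU^\top\le LI$ and $\e U^\top U\le nI$. By \eqref{fourth} and Chebyshev's inequality, $\p(\Vert U\Vert^2>2L)\le C_\alpha n^2/L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:upper}]
The errors are at most one. We may therefore assume that $T\ge2N$ and, in parts (1) and (2), that $\sqrt p\,\varepsilon_T\le1$. For $r=\sum_jr_jw^j\in\cP_{m+1}$, define
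\begin{equation}\label{seminorm}
[r]=L^{-1/2}\Big\Vert W^{1/2}\Big(\sum_jr_j^\top X_{t-j}\Big)_{t=m}^T\Big\Vert .
\end{equation}
For symmetric $\Psi$ and $q\in\cP_m$ we have $[(I-w\Psi)q]=L^{-1/2}\Vert A(\Psi)^\top F^{1/2}q\Vert$. Hence
\begin{equation}\label{sandwich}
s_{\min}(A(\Psi))\,|q|_W\le[(I-w\Psi)q]\le\Vert A(\Psi)\Vert\,|q|_W .
\end{equation}
Moreover, $[\phi b]\le L^{-1/2}\Vert\Xi W^{1/2}\Vert\,\Vert b\Vert$, where $\Xi_t$ is obtained from $Z$ by the transfer function $\phi(w)(I-w\Phi)^{-1}$.

For (1), take $\beta=2$ and $y=(1+w)/2$, so that $I-w\Psi=I+(1-2y)\Psi$. For $|w|=1$ and $0\le\lambda<1$,
\[
2|1-y|=|1-w|\le|1-w\lambda|+(1-\lambda)\le2|1-w\lambda| .
\]
By \eqref{phi}, the transfer function has norm at most $e^{-m_1}$, whatever $H$ is. Choose $c_0$ so large that Lemmas \ref{lemma:stab} and \ref{lemma:rem} apply, and work on the event of Lemma \ref{lemma:rem}. Both $A(\Phi)$ and $A(\hat\Phi_T)$ have all singular values in $[1-\Delta,1+\Delta]$. Label $\Phi$ and $\hat\Phi_T$ as $\Psi_1,\Psi_2$ in such a way that $E=\Psi_2-\Psi_1$ satisfies $\lambda_{\max}(E)=\Vert E\Vert$. By \eqref{sandwich}, Lemma \ref{lemma:stab} applies with $P=I-w\Psi_1$, $\tilde P=I-w\Psi_2$, $\theta=2$ and $\epsilon=\Delta$. Thus $\Vert\hat\Phi_T-\Phi\Vert\le C\Delta$ on this event. By Lemma \ref{lemma:dev},
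\[
\Vert\hat\Phi_T-\Phi\Vert_p\le C\Vert\Delta\Vert_p+e^{-L/p}\le C\sqrt p\,\varepsilon_T .
\]
Part (3) follows in the same way from the fourth moment statements of Lemmas \ref{lemma:dev} and \ref{lemma:rem}.

For (2), take $\beta=2/(1-\rho)$. Since $\Vert(I-w\Phi)^{-1}\Vert\le\beta$ on the unit circle, Lemma \ref{lemma:rem} applies to both choices of $y$, and we work on the intersection of the two events. We have $\Vert A(\tilde\Phi_T)\Vert\le\Vert A(\Phi)\Vert\le1+\Delta$. Hence \eqref{hyp} holds for $P=I-w\Phi$, $\tilde P=I-w\tilde\Phi_T$ and $\epsilon=\Delta$. If $\lambda_{\max}(\tilde\Phi_T-\Phi)=\Vert\tilde\Phi_T-\Phi\Vert$, we use $y=(1+w)/2$ as before. Otherwise we use $y=(1-w)/2$, for which
\[
P=(I-\Phi)+2y\Phi,\qquad\tilde P=P+(1-2y)(\Phi-\tilde\Phi_T).
\]
In both cases Lemma \ref{lemma:stab} gives $\Vert\tilde\Phi_T-\Phi\Vert\le C\Delta$, and we conclude as in (1).
\end{proof}

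\begin{proof}[Proof of Theorem \ref{theorem:lower}]
Part (1) is the usual packing argument. Take standard white noise, which has $\kappa(\mu)=1$. For a unit vector $u$ and $\delta\le1/4$, the law under $I/4+\delta uu^\top$ has Kullback--Leibler divergence at most $CT\delta^2$ from the law under $I/4$. For large $n$ there are $e^{cn}$ unit vectors whose projections $uu^\top$ are $1/2$-separated in norm. Fano's inequality with $\delta=c\min\{1,\sqrt{n/T}\}$ gives the claim. For bounded $n$, two hypotheses suffice \cite[Chapter 2]{Ts}.

For (2), we construct a noise for which the entry $\Phi_{11}$ is visible only in one very small component of $X$. That component is then masked by about $n\log\kappa$ unknown regression coefficients. By decreasing $c$, we may assume that $n$ is large. Let $k$ be an integer with $10\log n\le k\le n/4$, and put $n'=n-2k$.

Let $J$ be the adjacency matrix of the path $1,2,\dots,2k$, padded with zeros to size $n\times n$. With $\gamma=10^{-3}$, set
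\[
\Phi_s=\gamma(4I+J+se_1e_1^\top),\qquad R_s(w)=(I-w\Phi_s)^{-1},\qquad s\in\{0,1\}.
\]
The eigenvalues of $\Phi_s$ lie in $[2\gamma,7\gamma]$.

\emph{Step 1: approximating delays.} We claim that, for $0\le l<k$, there is $a_{s,l}\in\mathcal V=\mathrm{span}(e_1,\dots,e_{2k})$ with
\begin{equation}\label{delay}
\max_{|w|=1}\big|e_1^\top R_s(w)a_{s,l}-w^l\big|\le16^{-k},\qquad\Vert a_{s,l}\Vert\le C_1^k,
\end{equation}
where $C_1\ge1$ is absolute. Since $\Phi_s$ is tridiagonal, the three-term recurrence shows that, for $j\le2k$, $e_j=\pi_j(\Phi_s)e_1$ with a polynomial $\pi_j$ whose absolute coefficients sum to at most $C^j$. The numbers $e_1^\top\Phi_s^ia$ are the Taylor coefficients of $e_1^\top R_sa$. Hence
\begin{equation}\label{inj}
\Vert a\Vert\le C^k\max_{|w|=1}|e_1^\top R_s(w)a|,\qquad a\in\mathcal V .
\end{equation}
Let $\chi(w)$ be the determinant of $I-w\Phi_s$ restricted to $\mathcal V$. By Cramer's rule, $a\mapsto\chi\,e_1^\top R_sa$ maps $\mathcal V$ into the real polynomials of degree below $2k$. It is injective by \eqref{inj}, and therefore onto. Choose $a_{s,l}$ so that its image is $w^l\chi$ with the terms of degree at least $2k$ deleted. The $i$th coefficient of $\chi$ has modulus at most $\binom{2k}i100^{-i}$, and only indices $i>k$ are deleted. Also $|\chi|\ge0.99^{2k}$ on the unit circle. The error is thus at most $4^k100^{-k}0.99^{-2k}\le16^{-k}$, and \eqref{inj} gives the bound on the norm.

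\emph{Step 2: the noise and two priors.} Let $\sigma=2^{-k}(4C_1)^{-2k}$ and $D=\diag(\sigma,1,\dots,1)$. With a standard Gaussian white noise $\xi$ in $\mathbb R^n$, set
\[
Z_t=D\xi_t-\Phi_0D\xi_{t-1}.
\]
This MA$(1)$ noise has $\kappa(\mu)\le2\sigma^{-2}\le e^{C_2k}$ with an absolute $C_2$. Let $g_{lj}$, $0\le l<k$, $2k<j\le n$, be standard Gaussian variables, independent of each other and of $\xi$. Define
\[
\Phi=\Phi_s+V+V^\top,\qquad V=2^k\sigma\sum_{l,j}g_{lj}\,a_{s,l}\,e_j^\top .
\]
The event $\Omega=\{\sum|g_{lj}|\le n^3\}$ has probability at least $1-1/n$. On $\Omega$ we have $\Vert V\Vert\le16^{-k}n^3$ and $\Vert V\Vert^2/\sigma\le8^{-k}n^6$. In particular, $0<\Phi\le I/2$. Prior number $s$ is the law of $\Phi$ given $\Omega$. Under this prior, $\Phi_{11}=\gamma(4+s)$.

\emph{Step 3: a simpler model.} Fix $g$ in $\Omega$. The process $D^{-1}X$ is obtained from $\xi$ by the transfer function $\cA=D^{-1}(I-w\Phi)^{-1}(I-w\Phi_0)D$. Uniformly on the unit circle and in operator norm,
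\begin{align*}
(I-w\Phi)^{-1}&=\big(I+wR_s(V+V^\top)+O(\Vert V\Vert^2)\big)R_s,\\
R_s(I-w\Phi_0)D&=D+\sigma s\gamma wR_se_1e_1^\top=I-e_1e_1^\top+O(\sigma).
\end{align*}
Also $D^{-1}=\sigma^{-1}e_1e_1^\top+O(1)$, $e_1^\top R_sV^\top=0$ and $Ve_1=0$. Therefore
\[
\cA=I+s\gamma w(R_s)_{11}e_1e_1^\top+\sigma^{-1}we_1e_1^\top R_sV+O\big(\sigma+\Vert V\Vert+\Vert V\Vert^2/\sigma\big).
\]
By \eqref{delay}, $\cA=\cA_s+O(8^{-k}n^6)$, where
\[
\cA_s=I+s\gamma w(R_s)_{11}e_1e_1^\top+2^k\sum_{l,j}g_{lj}w^{l+1}e_1e_j^\top .
\]
This matrix differs from $I$ only in its first row, and its first diagonal entry is within $2\gamma$ of one. Hence $\Vert\cA_s^{-1}\Vert\le C2^kn^3$ and
\[
\cA_s^{-1}\cA=I+O(4^{-k}n^9)=I+O(n^{-4}).
\]
The two spectral densities thus agree up to a factor $1+O(n^{-4})$ in the matrix order, and so do the covariance matrices of the samples. By Pinsker's inequality, centred Gaussian laws on $\mathbb R^d$ whose covariances agree up to a factor $1+\delta$ are at total variation distance $O(\delta\sqrt d)$. So, if $T+1\le n^2$, replacing $\cA$ by $\cA_s$ changes the law of the sample by $o(1)$ in total variation as $n\to\infty$. Removing the conditioning on $\Omega$ in the simpler model costs at most a further $1/n$.

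\emph{Step 4: masking.} In the simpler model, components $2,\dots,n$ are equal to those of $\xi$. Condition on their entire paths and average over $g$. The first component on $\{0,\dots,T\}$ is then centred Gaussian with covariance
\[
\Sigma_s+4^k\cD\cD^\top,\qquad\text{where }0\le\Sigma_s\le4I\ \text{ and }\ \cD_{t,(l,j)}=\xi^{(j)}_{t-l-1}.
\]
On the event $\cD\cD^\top\ge I$, the covariances for $s=0$ and $s=1$ agree up to a factor $1+4^{1-k}$. The conditional laws are then at total variation distance $o(1)$.

To bound the probability of this event, apply Lemma \ref{lemma:conc} to $A=\cD/\sqrt{kn'}$. The representation \eqref{sep} holds on $\TT\times\{2k+1,\dots,n\}$. Here $M$ is the product of $(e^{i(t-t')x})_{t,t'}\,dx$ and the uniform probability measure, and
\[
b_{(l,j)}(x,j_0)=k^{-1/2}e^{-ilx}\mathbf 1_{\{j=j_0\}}.
\]
We have $\e A^\top A=\frac{T+1}{kn'}I$. Also $v(A)^2\le1/n'$, since each variable $\xi^{(j)}_t$ occurs in at most $k$ entries of $\cD$. If $T+1\le c_1kn'$ with a small absolute $c_1$, and $n$ is large, the lemma gives $\e\Vert AA^\top-I\Vert\le1/8$. Hence $\cD\cD^\top\ge\frac{kn'}2I\ge I$ with probability at least $3/4$.

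Altogether, the laws of $X_0,\dots,X_T$ under the two priors are at total variation distance at most $1/4+o(1)\le1/2$. The two values of $\Phi_{11}$ differ by $\gamma$, so every estimator has risk at least $\gamma/4$ under one of the priors. Finally, take $k=\lfloor\min\{n/4,C_2^{-1}\log\kappa\}\rfloor$. Then $\kappa(\mu)\le\kappa$. The assumptions $\kappa\ge n^C$ and $T\le cn\min\{n,\log\kappa\}$ give $k\ge10\log n$ and $T+1\le c_1kn'$.
\end{proof}

\subsection{Continuous time}

\begin{proof}[Proof of Theorem \ref{theorem:cont}]
The error is at most $\beta$, so we may assume that $T'\ge2N$ and $\sqrt p\,\varepsilon_T\le1$. Now $L=T'-m+1$. Let
\[
w(x)=\frac{1-ix}{1+ix}=e^{-2i\arctan x}=\int e^{-isx}\mathcal L(ds),
\]
and define, for $t\in\mathbb Z$,
\[
\bar X_t=\int w^{T'-t}e^{iTx}(ixI+H)^{-1}\zeta(dx),\qquad\bar Z_t=\int w^{T'-t}e^{iTx}(1+ix)^{-1}\zeta(dx).
\]
These are real stationary Gaussian sequences, and the spectral measure of $\bar Z$ is $\mu$. With $y=(1-w)/2$ and $P_\Psi=yI+(1-y)\Psi$, we have $(ixI+H)/(1+ix)=P_H$. Hence
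\[
\bar Z_t=\tfrac12(\bar X_t-\bar X_{t-1})+\tfrac12H(\bar X_t+\bar X_{t-1}).
\]
Let $\bar A(\Psi)$ be defined as $\check A(\Psi)$, with $\bar X$ in place of $\check X$. Lemma \ref{lemma:dev} concerns only the noise, so $\Delta=\dev(\bar A(H))$ satisfies $\Vert\Delta\Vert_p\le C\sqrt p\,\varepsilon_T$.

Next we bound the truncation error. By \eqref{spectral}, $\bar X_t=\int_{[0,\infty)}X_{T-s}\,\mathcal L^{*(T'-t)}(ds)$ for $t\le T'$. Since $\int e^{s/2}|\mathcal L|(ds)=5$, for $j\le T'$ we have
\[
|\mathcal L^{*j}|((T,\infty))\le5^je^{-T/2}\le e^{-T/4}.
\]
The vector $X_0$ is Gaussian with covariance at most $\beta^2I$. Thus $\Vert\check X_t-\bar X_t\Vert_p\le C\sqrt{pn}\,e^{-T/4}$. Let $\Delta'$ be the supremum of $\Vert\check A(\Psi)-\bar A(\Psi)\Vert$ over $\beta^{-1}I\le\Psi\le\beta I$. By \eqref{window1},
\[
\Delta'\le Ce^{3m}\Big(\frac mL\sum_{t=0}^{T'}\Vert\check X_t-\bar X_t\Vert^2\Big)^{1/2}.
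\]
As $T\ge16m$, we get $\Vert\Delta'\Vert_p\le C\sqrt{pnm}\,e^{-T/16}\le C\sqrt p\,\varepsilon_T$. Singular values are $1$-Lipschitz in the operator norm. So both $\bar A(H)$ and $\bar A(\hat H_T)$ have all singular values within $\epsilon=\Delta+2\Delta'$ of one.

Define the seminorm \eqref{seminorm} with $\bar X$ and $T'$ in place of $X$ and $T$. Then \eqref{sandwich} holds with $P_\Psi$ in place of $I-w\Psi$ and $\bar A$ in place of $A$. On the unit circle, every eigenvalue $\lambda$ of $H$ satisfies
\[
|y+(1-y)\lambda|^2=|y|^2+\lambda^2|1-y|^2\ge\beta^{-2}.
\]
By \eqref{phi}, $\Vert\phi P_H^{-1}\Vert\le\beta e^{-m_1}$. For large $c_0$, Lemma \ref{lemma:rem} then gives the last condition of \eqref{hyp} with probability at least $1-e^{-L}$.

Label $H$ and $\hat H_T$ as $\Psi_1,\Psi_2$ so that $E=\Psi_2-\Psi_1$ has $\lambda_{\max}(E)=\Vert E\Vert$. We have
\[
P_{\Psi_1}=\Psi_1+y(I-\Psi_1),\qquad P_{\Psi_2}=P_{\Psi_1}+(1-y)E.
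\]
Lemma \ref{lemma:stab} with $\theta=1$ gives $\Vert\hat H_T-H\Vert\le C\epsilon$ on the above event. Therefore
\[
\Vert\hat H_T-H\Vert_p\le C\Vert\Delta+2\Delta'\Vert_p+\beta e^{-L/p}\le C\sqrt p\,\varepsilon_T .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{ALM} R. Adamczak, R. Lata{\l}a and R. Meller. Hanson--Wright inequality in Banach spaces. arXiv:1811.00353.

\bibitem{BDP} C. Baek, M.-C. D\"uker and V. Pipiras. Local Whittle estimation of high-dimensional long-run variance and precision matrices. arXiv:2105.13342.

\bibitem{BBvH} A. S. Bandeira, M. T. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234, 2023. arXiv:2108.06312.

\bibitem{BCK} A. Brouste, C. Cai and M. Kleptsyna. Asymptotic properties of the MLE for the autoregressive process coefficients under stationary Gaussian noise. arXiv:1304.5929.

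\bibitem{CK} P. Chigansky and M. Kleptsyna. Statistical analysis of the mixed fractional Ornstein--Uhlenbeck process. arXiv:1507.04194.

\bibitem{fOU} Concentration inequalities and Lasso estimation for high-dimensional fractional Ornstein--Uhlenbeck processes. Preprint, arXiv:2612.28214, 2026.

\bibitem{Do} J. L. Doob. \emph{Stochastic Processes}. Wiley, 1953.

\bibitem{Fo} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.} 65, 2002.

\bibitem{FORW} C. Franks, R. Oliveira, A. Ramachandran and M. Walter. Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.

\bibitem{Gu} L. Gurvits. Classical complexity and quantum entanglement. \emph{J. Comput. System Sci.} 69, 2004.

\bibitem{HH} M. Horodecki and P. Horodecki. Reduction criterion of separability and limits for a class of distillation protocols. \emph{Phys. Rev. A} 59, 1999.

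\bibitem{KL} M. L. Kleptsyna and A. Le Breton. Statistical analysis of the fractional Ornstein--Uhlenbeck type process. \emph{Stat. Inference Stoch. Process.} 5, 2002.

\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{SB} S. Sethuraman and I. V. Basawa. The asymptotic distribution of the maximum likelihood estimator for a vector time series model with long memory dependence. \emph{Statist. Probab. Lett.} 31, 1997.

\bibitem{SMTJR} M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. \emph{Proc. Conference on Learning Theory}, 2018.

\bibitem{Ts} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{Ty} D. E. Tyler. A distribution-free $M$-estimator of multivariate scatter. \emph{Ann. Statist.} 15, 1987.

\bibitem{V} M. Voutilainen. Modeling and estimation of multivariate discrete and continuous time stationary processes. arXiv:1911.01065.

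\bibitem{VVI} M. Voutilainen, L. Viitasaari and P. Ilmonen. On model fitting and estimation of strictly stationary processes. arXiv:1708.07446.

\bibitem{VVITT} M. Voutilainen, L. Viitasaari, P. Ilmonen, S. Torres and C. Tudor. Vector-valued generalised Ornstein--Uhlenbeck processes. arXiv:1909.02376.

\bibitem{WM} N. Wiener and P. Masani. The prediction theory of multivariate stochastic processes, I. \emph{Acta Math.} 98, 1957.

\bibitem{ZC} Y. Zheng and G. Cheng. Finite time analysis of vector autoregressive models under linear restrictions. arXiv:1811.10197.

\bibitem{ZT} Y. Zhou and S. Tu. CLT-optimal parameter error bounds for linear system identification. arXiv:2604.21270.

\end{thebibliography}
\end{document}
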